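# Average-case complexity of consensus on random regular graphs of finite size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average-case optimal consensus algorithm for random $k$-regular graphs has been derived from the Kesten–McKay law, that is, after sending the number of agents $n$ to infinity. In that limit it converges at the same rate as the Heavy Ball method and conjugate gradients. We keep $n$ finite and count the iterations needed to bring the expected squared error down to $n^{-m}$, for $1\le m\le n^c$. Conjugate gradients need $\Theta(m\log n)$ iterations, whereas the Kesten–McKay method and Heavy Ball need $\Theta(m^3\log n)$. The best method with predetermined coefficients has a sharp threshold at $m_*=\log\log\log n/\log\frac{3+\sqrt{13}}2$. Below the threshold it matches conjugate gradients up to a factor $1+o(1)$. Above it, it needs $\Theta(m^2\log n)$ iterations.

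## 1 Introduction

In the consensus problem, $n$ agents sit at the vertices of a connected graph and compute the mean of their initial values by talking to their neighbors. This amounts to minimizing the quadratic form of a gossip matrix, so any first-order method can be used.

Nguyen, Rogozin and Gasnikov [16] studied the error of such methods in expectation over a random $k$-regular graph. They replaced the expected spectral distribution by its limit, derived the optimal method for that limit, and obtained the error $\Theta((k-1)^{-t})$ both for this method and for Heavy Ball. In their experiments, conjugate gradients performed almost identically on large graphs. We ask what the optimal method is for the actual expectation over graphs on $n$ vertices, and whether the three methods remain equivalent.

### 1.1 Average-case analysis at finite size

Pedregosa and Scieur [18] expressed optimal methods through orthogonal polynomials. In [19] they showed that these methods tend to Polyak momentum when the spectral density is positive on an interval. For several random matrix models, the behavior of first-order methods and of conjugate gradients becomes deterministic as the dimension grows [7, 17]. These results do not determine the expected error once it is comparable to the probability of an atypical instance.

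For regular graphs, the atypical instances contain small dense subgraphs, Friedman's *tangles* [9], which create eigenvalues outside the limiting support. Chen, Garza-Vargas, Tropp and van Handel [6] found the tail probabilities of the largest such outlier in the permutation model. The possible outliers are dense [3, 8]. At a fixed cycle rank, however, Kwon [14] showed that the corresponding growth rates accumulate only at rates of lower rank. We need a quantitative link between the last two facts: the degree of a polynomial that is small on all outliers of a given rank. To our knowledge, neither this question nor the resulting iteration complexity has been studied.

### 1.2 Contributions

- **The Optimal Oblivious Method.** We determine its complexity on both sides of a sharp threshold $m_*$, with explicit algorithms and matching lower bounds. The optimal expected error first decays exponentially, then stalls, and then decays as $\exp(-\Theta(\sqrt{t\log n}))$.
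- **Separation of the Three Methods.** Above the threshold, conjugate gradients, the best oblivious method and the method of [16] need $\Theta(m\log n)$, $\Theta(m^2\log n)$ and $\Theta(m^3\log n)$ iterations respectively.
- **The Spectrum at High Confidence.** We bound the number and the size of the outliers outside an event of probability $n^{-m}$, for $m$ up to a power of $n$.

## 2 Consensus Problem

Fix $k\ge3$, put $q=k-1$, and let $kn$ be even. Let $G$ be uniform among the connected simple $k$-regular graphs on $\{1,\dots,n\}$. Its adjacency matrix $A$ has eigenvalues $k=E_1>E_2\ge\dots\ge E_n$, and we call $E_2,\dots,E_n$ *nontrivial*. The gossip matrix $L=I-A/k$ has eigenvalues $\lambda_i=1-E_i/k$. We use the variables $\lambda$ and $E=k(1-\lambda)$ interchangeably.

The initial vector $x_0\sim N(0,I_n)$ is independent of $G$. The agents minimize $f(x)=\frac12x^\top Lx$ in order to reach $x_*=\frac1n\mathbf 1\mathbf 1^\top x_0$.

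The *excess* of a finite graph is its number of edges minus its number of vertices. The *cycle rank* of a connected graph is its excess plus one. Balls are induced subgraphs. The letters $c,C$ denote positive constants that may change from line to line and depend only on $k$ and on the fixed parameters of a statement. Throughout, $n$ is sufficiently large.

## 3 Polynomial-Based Iterative Methods

A first-order method satisfies $x_{t+1}\in x_0+\operatorname{span}\{Lx_0,\dots,Lx_t\}$. Hence
$$x_t-x_*=P_t(L)(x_0-x_*),\qquad \deg P_t\le t,\quad P_t(0)=1,$$
and every such *residual polynomial* can be realized. The method is *oblivious* if $P_t$ does not depend on $G$ or $x_0$. It may depend on $n$, $k$ and the target accuracy.

**Methods tuned to the limiting spectrum.** Let $T_t,U_t$ be the Chebyshev polynomials of the first and second kind. The optimal method of [16], which we call the Kesten–McKay method (KM), and the Heavy Ball method (HB) with the parameters of [16] have the residual polynomials
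$$P_t=\frac{D_t(E/2\sqrt q)}{D_t(k/2\sqrt q)},\qquad D_t^{\rm KM}=\sqrt q\,U_t+U_{t-1},\qquad D_t^{\rm HB}=2T_t+(k-2)U_t. \tag{1}$$

**Chebyshev iteration.** For $0<\rho<k$, this method has the residual polynomial $S_{t,\rho}(E)=T_t(E/\rho)/T_t(k/\rho)$. It satisfies
$$|S_{t,\rho}|\le1\ \text{ on }[-k,k],\qquad |S_{t,\rho}|\le2e^{-t\operatorname{arcosh}(k/\rho)}\ \text{ on }[-\rho,\rho]. \tag{2}$$

**Conjugate gradients (CG).** Here $x_t$ minimizes $f$ over all residual polynomials of degree at most $t$. The method uses global inner products and serves as a benchmark, as in [16].

## 4 Framework for average-case analysis

The *expected error* is $\frac1n\mathbb E\|x_t-x_*\|^2$, where the expectation is over both $G$ and $x_0$. For an oblivious method it equals
$$\int P_t^2\,d\mu_n,\qquad \mu_n=\frac1n\,\mathbb E\sum_{i\ge2}\delta_{\lambda_i}. \tag{3}$$

**Definition.** For real $m\ge1$, let $t_{\rm KM}$, $t_{\rm HB}$ and $t_{\rm CG}$ be the first iteration at which the respective method has expected error at most $n^{-m}$. Let $t_{\rm obl}$ and $t_{\rm all}$ be the minimum of this quantity over oblivious methods and over all first-order methods. Put
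$$t_\infty=m\log_qn,\qquad \beta=\frac{3+\sqrt{13}}2,\qquad m_*=\frac{\log\log\log n}{\log\beta}.$$

The rate $q^{-t}$ predicts that all five iteration counts are close to $t_\infty$.

## 5 Optimal method for finite regular graphs

### 5.1 Spectrum of a finite regular graph

**Theorem 5.1.** *Fix $\delta\in(0,1)$ and $\rho\in(2\sqrt q,k)$. There is $c>0$ such that for $1\le m\le n^c$ and $M=\lceil(1+\delta)(m+4)\rceil$, the following hold with probability at least $1-n^{-m-3}$.*

1. *Every ball of radius at most $c\log n$ has cycle rank at most $M$.*
2. *Every unit eigenvector with a nontrivial eigenvalue outside $[-\rho,\rho]$ has an entry whose square is at least $c/(m\log n)$.*
3. *At most $4M$ nontrivial eigenvalues lie outside $[-\rho,\rho]$.*
4. *Every nontrivial eigenvalue satisfies $|E|\le k-c/m^2$.*

All proofs are in the supplementary material.

### 5.2 Optimal method

CG only has to cancel the $O(m)$ outliers of the graph at hand. An oblivious method has to cancel the outliers of all subgraphs of cycle rank up to about $m$. For small $m$, a short list of subgraphs approximates all the others.

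Let $H$ be a finite connected simple graph of maximum degree at most $k$ that is not $k$-regular. We call such a graph *admissible*. Let $\hat H$ be the $k$-regular graph obtained by attaching infinite trees to $H$. Let $p_H$ be the monic polynomial whose roots are the eigenvalues of $\hat H$ outside $[-2\sqrt q,2\sqrt q]$. Put
$$K=\lceil\log\log n\rceil^2,\qquad \Lambda_0=1,\quad\Lambda_1=K,\quad\Lambda_{j+1}=90\Lambda_j^3\Lambda_{j-1}. \tag{4}$$

Let $\mathcal H_0$ contain only the one-vertex graph. Let $\mathcal H_j$ consist of the admissible graphs, up to isomorphism, obtained from a member of $\mathcal H_{j-1}$ by adding one of the following:

- an *ear*, which is a path of length at most $2\Lambda_j+1$ whose ends are old vertices, possibly equal;
- a *lollipop*, which is a path of length at most $\Lambda_j$ from an old vertex to a new cycle of length at most $2\Lambda_j+1$.

Given $\delta$, define $M$ as in Theorem 5.1, and define $\rho$ and $s$ by
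$$2\operatorname{arcosh}(k/\rho)=\frac{\log q}{1+\delta/2},\qquad s=\lceil(1+3\delta/4)t_\infty\rceil. \tag{5}$$

> **Algorithm 1** (for $m\le(1-\delta)m_*$)
>
> **Input:** $x_0$, $k$, $n$, $m$, $\delta$.
> 1. Run $s$ steps of the Chebyshev iteration for $[-\rho,\rho]$.
> 2. For each $1\le j\le M$, each $H\in\mathcal H_j$ and each root $E$ of $p_H$, perform the gradient step $x\leftarrow x-\frac k{k-E}Lx$ exactly $w_j=\lceil\sqrt K\log n/\Lambda_{j+1}\rceil$ times.

> **Algorithm 2** (for $m\ge(1+\delta)m_*$)
>
> **Input:** $x_0$, $k$, $n$, $m$.
>
> Run $\lceil Cm^2\log n\rceil$ steps of the Chebyshev iteration for $|E|\le k-c/m^2$.

The recursion (4) explains the threshold. Since $\beta^2=3\beta+1$, the number $\log\Lambda_j$ grows like $\beta^j$, and $\Lambda_j$ reaches $\log n$ at $j\approx m_*$.

### 5.3 Expected errors

In the next three theorems, $\delta\in(0,1)$ is fixed and $1\le m\le n^c$, where $c=c(k,\delta)>0$.

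#### 5.3.1 Optimal oblivious method

**Theorem 5.2.**

1. *If $m\le(1-\delta)m_*$, then $(1-\delta)t_\infty\le t_{\rm obl}\le(1+\delta)t_\infty$.*
2. *If $m\ge(1+\delta)m_*$, then $cm^2\log n\le t_{\rm obl}\le Cm^2\log n$.*

*The upper bounds are attained by Algorithms 1 and 2.*

Let $\mathcal E_n(t)$ be the minimum of (3) over residual polynomials of degree at most $t$, and put $t_*=m_*\log_qn$. Since $\mathcal E_n$ is nonincreasing, Theorem 5.2 can be inverted:
$$\mathcal E_n(t)=\begin{cases}q^{-(1+o(1))t},&2\log_qn\le t\le t_*,\\ q^{-(1+o(1))t_*},&t_*\le t=o(m_*t_*),\\ \exp\big(-\Theta(\sqrt{t\log n})\big),&m_*t_*\le t\le n^c.\end{cases}$$

#### 5.3.2 Conjugate gradients

**Theorem 5.3.** *We have $(1-\delta)t_\infty\le t_{\rm all}\le t_{\rm CG}\le(1+\delta)t_\infty$.*

#### 5.3.3 Kesten–McKay and Heavy Ball methods

**Theorem 5.4.** *Both $t_{\rm KM}$ and $t_{\rm HB}$ lie between $cm^3\log n$ and $Cm^3\log n$.*

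Berthier, Bach and Gaillard [5] observed that KM, in its message-passing form, is not accelerated on graphs with a small spectral gap. Theorem 5.4 combines this effect with the probability of a small gap.

### 5.4 An example

The loss appears already for fixed $m$. Let $k=3$, and let $H$ be $K_4$ with one edge subdivided. Appendix D.3 shows that this subgraph alone forces the expected error of KM and HB to be at least $cn^{-4}(1.21)^{-t}$ for all $t$. This exceeds the limiting rate $2^{-t}$ once $t\ge8\log n$. For $m=6$, both methods therefore need at least $1.2\,t_\infty$ iterations, while $t_{\rm obl}=(1+o(1))t_\infty$.

## 6 Conclusions and Future Work

On finite random regular graphs, conjugate gradients retain the rate found in [16] down to errors $\exp(-n^c)$. Oblivious methods can retain it down to $n^{-(1+o(1))m_*}$ and no further. These differences are caused by rare graphs, so they are consistent with the experiments of [16] on sampled graphs. Since $m_*$ grows extremely slowly, its value has only asymptotic meaning.

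We have not determined the leading constants in the quadratic and cubic bounds, the behavior inside the window $m=(1+o(1))m_*$, or the complexity for $m>n^c$. It would also be useful to know whether local adaptivity, without global inner products, can recover the rate of conjugate gradients.

# Supplementary Material

## A Spectrum of a finite regular graph

Besides the classical polynomial inequalities of Chebyshev, Markov and Bernstein, we use the following known facts.

**(F1) Configuration model** [23]. A uniform pairing of $kn$ half-edges gives a simple graph with probability bounded below. Conditioned on this, the graph is uniform, and it is connected with probability $1-o(1)$. So the number of labelled $k$-regular graphs is $g_n=\Theta((kn-1)!!/k!^n)$, and probabilities for $G$ are at most $C$ times those for the pairing. In particular, $j\le kn/4$ given pairs are all edges of $G$ with probability at most $C(2k/n)^j$.

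**(F2) Rigidity** [11, Theorem 1.1]. With probability $1-o(1)$, each nontrivial $E_i$ is within $n^{-1/2}$ of the corresponding quantile of the Kesten–McKay law. This law is supported on $[-2\sqrt q,2\sqrt q]$ and has density at least $c\sqrt{4q-E^2}$ there. The statement includes Friedman's theorem [9].

**(F3) Talagrand's inequality** [21, Theorem 5.1]. Let $\pi$ be a uniform permutation and $\mathcal A$ a set of permutations. With probability at least $1-e^{-y^2/16}/\mathbb P(\mathcal A)$, for every nonnegative vector $a$ there is $\pi'\in\mathcal A$ with $\sum_{i:\pi_i\ne\pi_i'}a_i\le y\|a\|$.

**(F4) Cheeger inequalities** [10, 15, 22]. A finite $k$-regular graph has $k-E_2\ge h^2/2k$, where $h=\min_{0<|S|\le n/2}|\partial S|/|S|$ and $\partial S$ is the edge boundary. An infinite one has $k-\|A\|\ge h^2/2k$, where $h$ is the infimum over finite sets. For a finite one, there is a nonzero $y\in\{0,\pm1\}^n$ with $\sum_{\text{edges }ij}|y_i+y_j|\le C\sqrt{k+E_n}\,\|y\|_1$.

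**(F5) Graphs with at most one cycle.** Such a graph has norm at most $2\sqrt q$ if its degrees are at most $k$. To see this, orient it with all out-degrees at most one, and sum $2|v_iv_j|\le\sqrt q\,v_i^2+v_j^2/\sqrt q$ over the edges $i\to j$.

**Lemma 1.** *There is $\alpha=\alpha(k,\delta)>0$ such that for $1\le M\le n^\alpha$, with probability at least $1-n^{-M/(1+\delta)}$, no subgraph of $G$ on at most $\alpha M\log n$ vertices has excess at least $M$.*

*Proof.* By (F1), such a subgraph on $v$ vertices exists with probability at most
$$C\binom nv\binom{\binom v2}{v+M}\Big(\frac{2k}n\Big)^{v+M}\le C(e^2k)^v\Big(\frac{ekv}n\Big)^M.$$
The sum over $v\le\alpha M\log n\le n^{2\alpha}$ is at most $n^{-M+O(\alpha M)}$. ∎

Put $\bar A=A-\frac kn\mathbf 1\mathbf 1^\top$. The next lemma applies the concentration argument of [2] to flat vectors only.

**Lemma 2.** *Fix $\eta>0$. For any $\sigma>0$, with probability at least $1-Ce^{-c/\sigma^2}$, every unit vector $v$ with $\|v\|_\infty\le\sigma$ satisfies $|v^\top\bar Av|\le2\sqrt q+2\eta$.*

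*Proof.* List the half-edges in a uniform order $\pi$, and pair positions $2j-1$ and $2j$. Let $\mathcal A$ be the set of orders with $\|\bar A_\pi\|\le2\sqrt q+\eta$. By (F1) and (F2), $\mathbb P(\mathcal A)\ge c$. Suppose that $\pi$ satisfies the conclusion of (F3) with $y=\eta/(4\sqrt k\sigma)$.

Given $v$, let $b_j$ be the sum of $v^2$ over the two ends of the $j$-th pair of $\pi$, and put $a_{2j-1}=a_{2j}=b_j$. Since $\sum b_j=k$ and $b_j\le2\sigma^2$, we have $\|a\|\le2\sqrt k\sigma$. Take $\pi'$ from (F3), and let $I$ index the pairs of positions in which $\pi$ and $\pi'$ differ. These positions hold the same set of half-edges in both orders. So in each order they contribute at most $\sum_{j\in I}b_j$, in absolute value, to the quadratic form. Hence
$$|v^\top(A_\pi-A_{\pi'})v|\le2\sum_{j\in I}b_j\le2y\|a\|\le\eta.\qquad∎$$

*Proof of Theorem 5.1.* Write $\rho=2\sqrt q+3\eta$. Take $\sigma^2=c'/(m\log n)$, with $c'$ so small that Lemma 2 fails with probability at most $n^{-m-4}$. Lemma 1 also fails with probability at most $n^{-m-4}$. Assume both conclusions, and put $R=\lfloor\alpha\log n/5\rfloor$.

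*Claims 1 and 2.* Suppose that a ball of radius $R$ has cycle rank at least $r$. Take $r$ edges outside a breadth-first tree, together with the tree paths from their ends to the center. This subgraph has excess $r-1$ and at most $1+2Rr$ vertices. So $r=M+1$ contradicts Lemma 1, which proves claim 1. Claim 2 is immediate from Lemma 2.

*Removing the tangles.* Call a graph a *bicycle* if it has positive excess and none of its proper subgraphs does. As long as the current graph contains a bicycle on at most $5R$ vertices, delete one edge of that bicycle.

Suppose that this continues for $M$ steps, with bicycles $B_1,\dots,B_M$. Then $B_i$ meets $B_{i+1}\cup\dots\cup B_M$ in a proper subgraph of $B_i$, so adding $B_i$ to this union raises its excess by at least one. The full union contradicts Lemma 1. Hence fewer than $M$ edges are deleted. In the resulting graph, with adjacency matrix $A'$, every ball of radius $R$ has at most one cycle.

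By (F5), $\|A'^Re_i\|\le(2\sqrt q)^R$ for every coordinate vector $e_i$. Let $v$ be a unit vector in the span of the eigenvectors of $A'$ with eigenvalues outside $[-\rho,\rho]$. Then $v=A'^Rw$ with $\|w\|\le\rho^{-R}$, so $\|v\|_\infty\le(2\sqrt q/\rho)^R$. If $m\le n^c$ with $c$ small, it follows that $\|v\|_\infty\le\sigma$ and
$$|v^\top(A-A')v|\le2M\|v\|_\infty^2\le\eta.$$
Lemma 2 now gives $v^\top A'v\ge v^\top\bar Av-\eta\ge-\rho$. If $v\perp\mathbf 1$, it also gives $v^\top A'v\le\rho$. Therefore
$$A'\text{ has no eigenvalue below }-\rho\text{ and at most one above }\rho. \tag{6}$$
Since $A-A'$ has rank at most $2M$, interlacing proves claim 3.

*Claim 4.* Let $0<|S|\le n/2$. By (6), the span of $\mathbf 1_S$ and $\mathbf 1_{S^c}$ contains a unit vector $v$ with $v^\top A'v\le\rho$. As $\|v\|_\infty^2\le1/|S|$,
$$k-\rho\le v^\top(kI-A)v+v^\top(A-A')v\le\frac{4|\partial S|+2M}{|S|}.$$
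Connectivity gives $|\partial S|\ge1$, so $|\partial S|/|S|\ge c/m$. By (F4), $k-E_2\ge c/m^2$.

Now take $y$ from (F4), with support $S$, and put $b=\sum_{ij}|y_i+y_j|$. By (6),
$$(k-\rho)|S|\le y^\top(kI+A')y\le2b+2M.$$
The integer $b$ is positive, by connectivity if $|S|<n$ and by this inequality if $|S|=n$. So $b/|S|\ge c/m$, and $k+E_n\ge c/m^2$. ∎

## B Convergence rates: upper bounds

Call the event of Theorem 5.1 *good*. Since $2\operatorname{arcosh}(k/2\sqrt q)=\log q$, the number $\rho$ in (5) lies in $(2\sqrt q,k)$. By (2),
$$S_{s,\rho}^2\le4n^{-(1+\delta/6)m}\quad\text{on }[-\rho,\rho]. \tag{7}$$

### B.1 Optimal oblivious method

For Algorithm 2, claim 4 and (2) bound the expected error by $n^{-m-3}+4e^{-ct/m}$. This is at most $n^{-m}$ for $t\ge Cm^2\log n$.

Now let $m\le(1-\delta)m_*$. Algorithm 1 has the residual polynomial $S_{s,\rho}\Pi$, where
$$\Pi(E)=\prod_{j=1}^M\prod_{H\in\mathcal H_j}\Big(\frac{p_H(E)}{p_H(k)}\Big)^{w_j}.$$

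*Step 1: the factors.* For $H\in\mathcal H_j$, deleting $j$ edges from $\hat H$ leaves a forest. The adjacency matrix of one edge has one positive and one negative eigenvalue. So by (F5), the spectrum of $\hat H$ outside $[-2\sqrt q,2\sqrt q]$ consists of at most $2j$ eigenvalues.

A finite nonempty set $S\subset\hat H$ spans at most $|S|+j$ edges, so
$$|\partial S|\ge\max(1,|S|-2j)\ge|S|/(2j+1).$$
By (F4), the roots of $p_H$ have modulus at most $k-c/M^2$. Hence each normalized linear factor of $\Pi$ is at most $CM^2$ in modulus on $[-k,k]$.

*Step 2: the degree.* From (4), $\log(90\Lambda_j)\le\beta^j\log(90K)$. Since $M\le(1-\delta^2)m_*+9$, we get $\Lambda_{M+1}=(\log n)^{o(1)}$.

A member of $\mathcal H_{j-1}$ has at most $5\Lambda_{j-1}$ vertices. It therefore admits at most $75\Lambda_{j-1}^2\Lambda_j$ ears and $15\Lambda_{j-1}\Lambda_j^2$ lollipops. By induction, $|\mathcal H_j|\le\Lambda_{j+1}/K$. Consequently
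$$\deg\Pi\le\sum_{j=1}^M2j\,|\mathcal H_j|\,w_j\le\frac{4M^2\log n}{\sqrt K}.$$
As $M=O(\log\log\log n)$, this degree is $o(\log n)$. By Step 1, every subproduct of $\Pi$ is at most $n^{o(1)}$ in modulus on $[-k,k]$.

*Step 3: the outliers.* On the good event, let $E$ be a nontrivial eigenvalue with $|E|>\rho$. By claim 2, its unit eigenvector $v$ has $|v_o|\ge1/\log n$ at some vertex $o$. Take a breadth-first tree of the ball of radius $\Lambda_{M+1}$ about $o$. By claim 1, at most $M$ edges of the ball lie outside the tree. Order them by *depth*, the larger of the distances from $o$ to their two ends.

Let $j\ge0$ be the least index such that the $(j+1)$-st edge does not exist or has depth greater than $\Lambda:=\Lambda_{j+1}$. Let $H$ consist of $o$, the first $j$ edges, and the tree paths from their ends to $o$. For $i\le j$, the $i$-th edge has depth at most $\Lambda_i$. It adds a lollipop if its two tree paths meet before reaching the part already built, and an ear otherwise. Thus $H\in\mathcal H_j$.

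The balls of radius $\Lambda$ about $o$ in $G$ and in $\hat H$ are isomorphic. The polynomial $Q(z)=p_H(z)z^{\Lambda-2j}$ has degree at most $\Lambda$ and vanishes at the outliers of $\hat H$. Therefore
$$|v_o|\,|Q(E)|\le\|Q(A)e_o\|=\|Q(A_{\hat H})e_o\|\le(2k)^{2j}(2\sqrt q)^{\Lambda-2j}.$$
Since $\Lambda\ge K$ and $\log\log n+M\log M=o(K)$, this gives
$$|p_H(E)/p_H(k)|\le e^{-c\Lambda}.$$
In particular $j\ne0$, because $p_H=1$ for $j=0$. By Step 2, $|\Pi(E)|\le n^{o(1)-c\sqrt K}\le n^{-m}$.

*Step 4: the error.* We add the contributions of the bad event, of $[-\rho,\rho]$ and of the outliers. The expected error is at most
$$n^{o(1)}\big(n^{-m-3}+4n^{-(1+\delta/6)m}\big)+n^{-2m}\le n^{-m}.$$
The number of iterations is $s+o(\log n)\le(1+\delta)t_\infty$. ∎

### B.2 Conjugate gradients

We cancel the outliers in the standard way [4]. For every residual polynomial $P$ of degree at most $t$,
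$$\|x_t-x_*\|^2\le\frac2{\lambda_2}\max_{i\ge2}P(\lambda_i)^2\,\|x_0-x_*\|^2.$$
Off the good event, take $P=1$ and use $\lambda_2\ge cn^{-2}$, which follows from (F4). On the good event, use $\lambda_2\ge c/m^2$ and take
$$P=S_{s,\rho}(E)\prod_{i\ge2,\ |E_i|>\rho}\frac{E-E_i}{k-E_i}.$$
By claims 3 and 4 and by (7), the expected error after $s+4M\le(1+\delta)t_\infty$ steps is at most
$$Cn^{-m-1}+(Cm)^{Cm}n^{-(1+\delta/6)m}.$$
This is at most $n^{-m}$ if $m\le n^c$ with $c$ small. ∎

### B.3 Kesten–McKay and Heavy Ball methods

We have $U_t=2T_t+2T_{t-2}+\cdots$, where a final term $T_0$ has coefficient one. So both polynomials in (1) have the form $D_t=\sum_{i\le t}a_iT_i$ with $0\le a_i\le a_t$. Put $\xi_0=\frac12\log q$ and let $0\le\xi\le\xi_0$. On the interval $|E|\le2\sqrt q\cosh\xi$, the maximum of $|P_t|$ is attained at the right endpoint. Since $T_i(\cosh\xi)=\cosh i\xi$, its value there satisfies
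$$e^{-t(\xi_0-\xi)}\le\frac{D_t(\cosh\xi)}{D_t(\cosh\xi_0)}\le\min\big\{1,\ 2(t+1)e^{-t(\xi_0-\xi)}\big\}. \tag{8}$$
By claim 4, the expected error is at most $n^{-m-3}+Ct^2e^{-ct/m^2}$. This is at most $n^{-m}$ for $t=\lceil Cm^3\log n\rceil$. ∎

## C Subgraphs with prescribed small eigenvalues

### C.1 Planting a subgraph

Let $J=[1/q,1.1/q]$. For $u\in J$ we have $u\le0.55$ and $qu^2\le0.61$. Put $E=qu+1/u$. We call $\lambda=1-E/k$ a *level* of an admissible graph $H$ if some nonzero function $\psi$ on $H$ satisfies
$$\sum_{y\sim x}\big(\psi(y)-u\psi(x)\big)=(u^{-1}-u)\psi(x)\qquad\text{for all }x\in H. \tag{9}$$
Extend $\psi$ to $\hat H$ by multiplying by $u$ at each step away from $H$. Then (9) says exactly that $A_{\hat H}\psi=E\psi$. The next lemma is a counting version of the patching construction of [3, 8].

**Lemma 3.** *There are $\nu,C>0$, depending only on $k$, with the following property. If an admissible graph $H$ has $v\le n^{1/10}$ vertices, cycle rank $r$ and a level $\lambda>n^{-\nu}$, then*
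$$\mu_n\big([\lambda-n^{-\nu},\lambda+n^{-\nu}]\big)\ge C^{-v}n^{-r-1}.$$

*Proof.* Adding a pendant vertex does not change $\hat H$, so we may assume that $v$ is even. Then $H$ lacks $2p$ half-edges, where $p=kv/2-(v+r-1)$. Let $R$ be the largest integer with $(2k)^R\le n^{1/20}$.

Label $H$ injectively by elements of $\{1,\dots,n\}$, and place a connected $k$-regular graph $G_0$ on the other labels. By (F1), the expected number of cycles of length at most $2R+4$ in a uniform $G_0$ is $O(n^{1/10})$. So for at least $g_{n-v}/2$ choices of $G_0$, all but $\sqrt n$ edges have a tree as their $(R+1)$-neighborhood.

Choose an ordered list of $p$ such edges with disjoint neighborhoods. Each choice excludes $O(n^{1/10})$ edges, so there are at least $n^p$ lists. Delete the listed edges, and join their $2p$ ends to the missing half-edges of $H$ in a fixed order.

The resulting graph is simple, connected and $k$-regular, and it agrees with $\hat H$ up to distance $R+1$ from $H$. Truncating the extension of $\psi$ at distance $R$ gives a vector $\tilde\psi$ with
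$$\|(A-E)\tilde\psi\|^2\le C(qu^2)^R\|\tilde\psi\|^2.$$
So for a suitable $\nu$, the matrix $L$ has an eigenvalue within $n^{-\nu}$ of $\lambda$. This eigenvalue is nonzero.

A given graph contains at most $nk^v$ labelled copies of $H$. For each copy there are at most $k!^v$ ways to assign the outgoing edges to the missing half-edges, and the assignment determines $G_0$ and the list. By (F1), the constructed graphs have total probability at least
$$\frac{(n/2)^v\,n^p\,g_{n-v}}{2n\,k^v\,k!^v\,g_n}\ge C^{-v}n^{v+p-1-kv/2}=C^{-v}n^{-r}.$$
Each eigenvalue has weight $1/n$ in $\mu_n$. ∎

### C.2 Chains with tails

Long chains produce small eigenvalues [1, 12], and decorations along a path can be used to tune an eigenvalue [20]. We combine these two devices.

A *tail* $\omega=(a_j,b_j,d_j)_{j=1}^r$, with integer entries at least $10$, is the following graph. Vertices $o_0,\dots,o_r$ are joined consecutively by paths of lengths $a_1,\dots,a_r$. For each $j\ge1$, a path of length $b_j$ leads from $o_j$ to a cycle of length $d_j$. The tail has maximum degree at most $3$ and cycle rank $r$. We allow the empty tail, with $r=0$. Define $Z_{r+1}=0$ and
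$$Y_j=\frac{2u^{2b_j+d_j}}{1-u^{d_j}},\qquad Z_j=u^{2a_j}\Big(Y_j+\frac{(1+Y_j)^2Z_{j+1}}{1-Y_jZ_{j+1}}\Big). \tag{10}$$
Write $Z_\omega(u)=Z_1$, and put
$$\operatorname{sep}(\omega,\omega')=\min_{u\in J}|Z_\omega(u)-Z_{\omega'}(u)|.$$
For complex $|u|\le2/3$ we have $|Y_j|\le1/10$, and induction gives $|Z_j|\le|u|^{2a_j}$. So on $J$ we have $0\le Z_\omega\le1/(2q)$, and Cauchy's estimate gives $|dZ_\omega/du|\le C$ uniformly in $\omega$.

**Lemma 4.** *For $u\in J$, some positive function on the tail satisfies (9) at every vertex except $o_0$. Its ratio across the first edge is $g=(u+Z_\omega/u)/(1+Z_\omega)$.*

*Proof.* Define the *load* of a directed edge $x\to y$ as $(\psi(y)/\psi(x)-u)/(u^{-1}-u)$. Equation (9) says that the loads at $x$ sum to one. Say that a branch at $x$ has *coefficient* $Z$ if its total load at $x$ is $Z/(1+Z)$. At vertices of degree two, (9) is solved by $u^{\pm i}$. Direct substitution gives three rules.

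- A cycle of length $d$ with values $u^i+u^{d-i}$ has coefficient $2u^d/(1-u^d)$.
- Two branches with coefficients $Y$ and $Z$ together have coefficient $Y+(1+Y)^2Z/(1-YZ)$.
- Let a path $0,\dots,a$ end in branches of joint coefficient $Z$, and give it the values $u^i+Zu^{2a-i}$. The load of $a\to a-1$ is $1/(1+Z)$, so (9) holds at $a$. The coefficient at $0$ is $u^{2a}Z$.

These rules give (10), and the load $Z_\omega/(1+Z_\omega)$ corresponds to the ratio $g$. ∎

Take $\ell$ copies of $K_{k+1}$, remove an edge $v_iw_i$ from the $i$-th copy, and add the edges $w_iv_{i+1}$ for $i<\ell$. Attach a tail $\omega$ by identifying $o_0$ with $w_\ell$. The resulting graph $H_{\ell,\omega}$ is admissible and has cycle rank at most $k^2\ell+r$.

**Lemma 5.** *There are $\ell_0,\vartheta,c,C>0$, depending only on $k$, such that for $\ell\ge\ell_0$ the graphs $H_{\ell,\omega}$ have levels $\theta_\omega^2$ with*
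$$|\theta_\omega-\vartheta/\ell|\le C\ell^{-2},\qquad|\theta_\omega-\theta_{\omega'}|\ge c\,\ell^{-2}\operatorname{sep}(\omega,\omega').$$

*Proof.* We look for a solution that is constant on the $q$ inner vertices of each block, and we write $v_i,w_i$ for its values at the other two. Put $\tau=q/(E-k+2)$. Eliminating the inner values gives
$$(E-\tau)v_i=\tau w_i+w_{i-1},\qquad(E-\tau)w_i=\tau v_i+v_{i+1}.$$
The boundary conditions are $w_0=uv_1$ and, by Lemma 4, $v_{\ell+1}=gw_\ell$. For the empty tail, $g=u$. The map $(w_{i-1},v_i)\mapsto(w_i,v_{i+1})$ has the matrix
$$\mathcal T=\frac1\tau\begin{pmatrix}-1&E-\tau\\-(E-\tau)&(E-\tau)^2-\tau^2\end{pmatrix}.$$
Its determinant is $1$. Its half-trace $\Delta(E)=(E^2-1)/(2\tau)-E$ satisfies $\Delta(k)=1$ and $\Delta'(k)=(k+1)^2/(2q)$.

Write $\Delta(E)=\cos\phi$. For small $\phi\ge0$, the quantities $E$, $u\in J$ and $\sqrt\lambda$ are smooth functions of $\phi$, and $\sqrt\lambda=\vartheta\phi/\pi+O(\phi^3)$ for some $\vartheta>0$.

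We obtain a level whenever $(-g,1)\mathcal T^\ell(u,1)^\top=0$. Since
$$\mathcal T^\ell=\cos(\ell\phi)I+\frac{\sin\ell\phi}{\sin\phi}(\mathcal T-\cos\phi\,I),$$
it suffices that $\Psi(\phi,Z_\omega(u))=\pi$, where
$$\Psi(\phi,Z)=\ell\phi+\arctan(B\sin\phi),\qquad B(\phi,Z)=\frac{1-gu}{(-g,1)(\mathcal T-\cos\phi\,I)(u,1)^\top},$$
and $g=(u+Z/u)/(1+Z)$. At $\phi=0$ and for $0\le Z\le1/(2q)$, we have $g<1$, $\partial_Zg>0$ and
$$B=\frac{k-1}{k+1}\cdot\frac{1-gu}{(1-g)(1-u)},\qquad\partial_gB=\frac{k-1}{k+1}\cdot\frac1{(1-g)^2}.$$
By compactness, $B$ is smooth and positive with $\partial_ZB\ge c$ on some rectangle $[0,\phi_0]\times[0,1/(2q)]$.

For large $\ell$, the intermediate value theorem gives a solution $\phi_\omega\in(0,\pi/\ell)$, and necessarily $\phi_\omega=\pi/\ell+O(\ell^{-2})$. This proves the first estimate.

At $\phi_\omega$ we have $\partial_Z\Psi\ge c/\ell$. Hence the function $\phi\mapsto\Psi(\phi,Z_{\omega'}(u))$ differs from $\pi$ at $\phi_\omega$ by at least $c\operatorname{sep}(\omega,\omega')/\ell$. This function is $C\ell$-Lipschitz and equals $\pi$ at $\phi_{\omega'}$. The second estimate follows. ∎

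### C.3 Many well-separated tails of small rank

The next lemma shows that the growth rate $\beta$ in (4) is the right one.

**Lemma 6.** *If $(1+\delta)m_*\le m\le n^c$, there is a set $\Omega$ of at least $m^2\log n$ tails, each with cycle rank at most $(1-\delta/4)m$ and at most $\log n$ vertices, such that for all $\omega\in\Omega$,*
$$\min_{\omega'\ne\omega}\operatorname{sep}(\omega,\omega')\ge n^{-\nu/2},\qquad\frac1{|\Omega|}\sum_{\omega'\ne\omega}\log\frac1{\operatorname{sep}(\omega,\omega')}\le C. \tag{11}$$

*Proof.* In both cases below we use that the map $Z_{i+1}\mapsto Z_i$ in (10) has derivative at least $u^{2a_i}$. Choose $\gamma\in(3,\beta)$ with $\log\beta\le(1+\delta/2)\log\gamma$, and define $\kappa$ by
$$1+\kappa=\frac{2\gamma+1}{\gamma(\gamma-1)}.$$
Then $\kappa>0$, because $\gamma^2<3\gamma+1$.

*Case 1: $m>(\log n)^{\kappa/4}$.* Take all tails with $r=\lceil\log_2(m^2\log n)\rceil$, $b_j=d_j=10$ and $a_j\in\{10,11\}$. All the $Y_j$ equal one number $Y$. By induction, $Z_j\le Y/10$, and the bracket in (10) lies in $[Y,1.2Y]$.

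Suppose that two tails first differ at index $j$. Since $u^2<1/3$, we have $|Z_j-Z_j'|\ge0.6\,u^{20}Y$, and hence $\operatorname{sep}\ge e^{-Cj}$. The average in (11) is at most $\sum_jCj2^{-j}$. Finally, $r=o(m)$ and $r\le4c\log n$, which gives the other requirements if $c$ is small.

*Case 2: $m\le(\log n)^{\kappa/4}$.* Let $h_j=\lceil h_0^{\gamma^j}\rceil$, where $h_0$ is a large constant, so that $h_{j+1}\ge h_j^2$. Put $s_j=a_j+b_j$, and take all tails with
$$b_j,d_j\in(h_j,2h_j],\qquad s_j\in(3h_j,4h_j],\qquad b_r=2h_r.$$
Then $h_j<a_j<3h_j$. Call $(b_{j-1},s_j,d_j)$ the $j$-th *stage* of the tail, omitting $b_0$. The first $j$ stages take $N_j=h_j^2\prod_{1\le i<j}h_i^3$ values, and $N_0=1$. Summing the geometric series in the exponent gives
$$N_{j-1}\ge c\,h_j^{1+\kappa}. \tag{12}$$

We claim that two tails that first differ at stage $j$ satisfy
$$\operatorname{sep}(\omega,\omega')\ge e^{-Ch_j}. \tag{13}$$
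Split (10) as $Z_i=W_i+X_i$, where
$$W_i=\frac{2u^{2s_i+d_i}}{1-u^{d_i}},\qquad X_i=u^{2a_i}\frac{(1+Y_i)^2Z_{i+1}}{1-Y_iZ_{i+1}}.$$
Set $a_0=Y_0=0$, so that $X_0=Z_1$. The two tails share $W_{j-1}$ and all the maps $Z_{i+1}\mapsto Z_i$ with $i\le j-2$. So it suffices to prove that $|X_{j-1}-X'_{j-1}|\ge e^{-Ch_j}$.

We have $u^{10h_j}\le W_j\le u^{6h_j}$ and $0\le X_j\le2u^{2h_{j+1}}$. Therefore $X_{j-1}\ge e^{-Ch_j}$, and
$$\log X_{j-1}=\log2+p\log u+2\log(1+Y_{j-1})-\log(1-u^{d_j})+O(u^{6h_j}),$$
where $p=2a_{j-1}+2s_j+d_j$. We compare this expansion for the two tails.

- If $p\ne p'$, the difference is at least $|\log u|/2$, because the last three terms are small when $h_0$ is large.
- If $p=p'$ and $b_{j-1}\ne b'_{j-1}$, then $Y_{j-1}/Y'_{j-1}$ is a nonzero integer power of $u^2$. The terms containing $Y_{j-1}$ differ by at least $cu^{6h_{j-1}}$, which dominates the remaining $O(u^{h_j})$.
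- Otherwise $2s_j+d_j=2s_j'+d_j'$, so $d_j\ne d'_j$. The terms $\log(1-u^{d_j})$ differ by at least $cu^{2h_j}$, which dominates the error term.

This proves (13). By (12), the average in (11) is at most
$$\sum_j\frac{Ch_j}{N_{j-1}}\le C\sum_jh_j^{-\kappa}\le C.$$

Let $r$ be the least integer with $N_r\ge m^2\log n$. Then $ch_r^{1+\kappa}\le N_{r-1}\le(\log n)^{1+\kappa/2}$, so $h_r=o(\log n)$. This gives the bounds on the number of vertices and on the minimum separation. It also gives $\gamma^r\le\log\log n$, whence
$$r\le(1+\delta/2)m_*\le(1-\delta/4)m.\qquad∎$$

## D Convergence rates: lower bounds

### D.1 All first-order methods

We prove the lower bounds in Theorem 5.3 and in part 1 of Theorem 5.2. Let $t=\lceil(1-\delta)t_\infty\rceil$, so that $t\le n^{1/10}$ if $c$ is small. Divide $[-2\sqrt q,2\sqrt q]$ into $4t^2$ equal intervals. By (F2), with probability $1-o(1)$, each interval contains at least $cn/t^3$ eigenvalues.

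Given $G$, the coordinates of $x_0$ in an orthonormal eigenbasis are independent standard Gaussians. By a variance bound and a union bound, with probability $1-O(t^5/n)$ their squares sum to at least $cn/t^3$ over each interval.

Every residual polynomial of degree at most $t$ has maximum modulus at least $1/T_t(k/2\sqrt q)\ge q^{-t/2}$ on $[-2\sqrt q,2\sqrt q]$. By Markov's inequality for the derivative, its modulus is at least half of this maximum throughout one of the intervals. Thus, however the polynomial is chosen, the expected error is at least $ct^{-3}q^{-t}>n^{-m}$. ∎

### D.2 Oblivious methods above the threshold

A polynomial cannot be very small on a set of positive logarithmic capacity; see [13] for another use of capacity in graph spectra. We need a local and discrete version, proved by the usual Jensen–Harnack argument.

**Lemma 7.** *Let $F$ be a polynomial with $F(0)\ne0$ and $|F|\le e^\Gamma|F(0)|$ on $|z|\le4$. Let $z_1,\dots,z_N\in[-1,1]$, where $N\ge3\Gamma$, satisfy $\frac1N\sum_{j\ne i}\log\frac2{|z_i-z_j|}\le Q$ for every $i$. Then*
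$$\max_i|F(z_i)|\ge e^{-(4+3Q)\Gamma}|F(0)|.$$

*Proof.* By Jensen's formula, $F$ has at most $1.5\,\Gamma$ zeros $w$ in $|z|<2$. Divide $F$ by the corresponding Blaschke factors $B_w(z)=2(z-w)/(4-\bar wz)$. The quotient $F_0$ has no zeros in this disk. It satisfies $|F_0|\le e^\Gamma|F(0)|$ there, and $|F_0(0)|\ge|F(0)|$. Harnack's inequality gives $|F_0|\ge e^{-2\Gamma}|F(0)|$ on $|z|\le1$.

For each zero $w$, discard a point $z_{i(w)}$ nearest to $w$ among $z_1,\dots,z_N$. At least $N/2$ points remain, and each of them satisfies
$$|B_w(z_j)|\ge|z_j-w|/3\ge|z_j-z_{i(w)}|/6.$$
So the mean of $-\log|B_w|$ over the remaining points is at most $\log3+2Q$. Summing over the zeros completes the proof. ∎

*Proof of the lower bound in part 2 of Theorem 5.2.* Let $P(\lambda)$ be a residual polynomial of degree at most $t$, where $1\le t\le\frac13m^2\log n$. We show that
$$\int P^2\,d\mu_n\ge n^{-(1-\delta/10)m}e^{-Ct/m}. \tag{14}$$
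The right side exceeds $n^{-m}$ for $t\le cm^2\log n$, which gives the claim. Note that $m\ge m_*\to\infty$. Let $\varepsilon>0$ be a small constant, chosen in Step 3. Until then, the constants $c,C,C_1$ do not depend on $\varepsilon$.

*Step 1: a point where $P$ is large.* Consider the even polynomial
$$F(y)=P(\varepsilon^2y^2)(1-y^2)^{8t},$$
of degree at most $18t$. Let $\|F\|\ge F(0)=1$ be its maximum modulus on $[-1,1]$. On $|y|\le\frac12$ we have $|P(\varepsilon^2y^2)|\le(4/3)^{8t}\|F\|$. By the extremal property of Chebyshev polynomials, the same bound multiplied by $T_{2t}(2)\le16^t$ holds on $[-1,1]$. Hence
$$|F(y)|\le\big(16\,(7/12)^8\big)^t\|F\|\le e^{-t}\|F\|\qquad\text{for }\tfrac34\le y\le1. \tag{15}$$

Put $\ell_1=\delta m/(8k^2)$ and $y_0=2\vartheta/(\varepsilon\ell_1)$, so that $y_0\to0$. Let $y_1$ maximize $|F|$ on $[y_0,1]$. The same extremal property, applied in the variable $y^2$, gives
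$$\|F\|\le\Big(\frac{1+y_0}{1-y_0}\Big)^{9t}|F(y_1)|\le e^{20ty_0}|F(y_1)|. \tag{16}$$
By (15) and (16), $y_1\le3/4$.

*Step 2: eigenvalues near that point.* Let $\ell=\lceil\vartheta/(\varepsilon y_1)\rceil$. If $\varepsilon$ is small, then $\ell_0\le\ell\le\ell_1$. Take $\Omega$ from Lemma 6 and the levels $\theta_\omega^2$ from Lemma 5. Each $H_{\ell,\omega}$ has cycle rank at most $(1-\delta/8)m$ and at most $m+\log n$ vertices. By Lemma 3, the interval $I_\omega=[\theta_\omega^2-n^{-\nu},\theta_\omega^2+n^{-\nu}]$ satisfies
$$\mu_n(I_\omega)\ge n^{-(1-\delta/10)m}. \tag{17}$$

Let $\lambda_\omega$ minimize $|P|$ on $I_\omega$, and put $y_\omega=\sqrt{\lambda_\omega}/\varepsilon$. For $m\le n^c$ with $c$ small,
$$|\sqrt{\lambda_\omega}-\theta_\omega|\le C\ell n^{-\nu}=o(\ell^{-2}n^{-\nu/2}).$$
Set $h=C_1/(\varepsilon\ell^2)$ with $C_1$ large, and note that $h\le C\varepsilon y_1^2$. By Lemma 5 and (11), the points $z_\omega=(y_\omega-y_1)/h$ lie in $[-1,1]$ and satisfy
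$$|z_\omega-z_{\omega'}|\ge c\operatorname{sep}(\omega,\omega').$$
So they meet the hypothesis of Lemma 7 with $Q\le C$.

*Step 3: conclusion.* For small $\varepsilon$ we have $4h\le1/8$. Bernstein's inequality $|F(z)|\le\|F\|\,|z+\sqrt{z^2-1}|^{18t}$ then gives $|F(z)|\le e^{Cth}\|F\|$ on $|z-y_1|\le4h$. By (16), Lemma 7 applies to $z\mapsto F(y_1+hz)$ with
$$\Gamma=20ty_0+Cth\le t\le|\Omega|/3.$$
It yields a tail $\omega$ with $|F(y_\omega)|\ge\exp(-Cty_0-C\varepsilon ty_1^2)$. Since $y_1/2\le y_\omega<1$,
$$|P(\lambda_\omega)|\ge e^{8ty_\omega^2}|F(y_\omega)|\ge\exp\big(-Cty_0+(2-C\varepsilon)ty_1^2\big).$$
Now fix $\varepsilon$ small enough for the conditions above and for $C\varepsilon\le2$. Then $y_0=O(1/m)$, and $|P|\ge e^{-Ct/m}$ throughout $I_\omega$. Together with (17), this proves (14). ∎

### D.3 Kesten–McKay and Heavy Ball methods

For bounded $m$, the lower bound in Theorem 5.4 follows from D.1. For $m$ above a large constant, take the chain with $\ell=\lfloor m/(2k^2)\rfloor$ and the empty tail. Lemmas 3 and 5 give
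$$\mu_n\big([0,C/m^2]\big)\ge C^{-m}n^{-m/2-1}\ge n^{-3m/4}.$$
By (8), the expected error is at least $n^{-3m/4}e^{-Ct/m^2}$. This exceeds $n^{-m}$ for all $t\le cm^3\log n$. ∎

*The example of Section 5.4.* Here $q=2$, and $H$ has cycle rank $3$. For functions invariant under the symmetries of $H$, equation (9) reduces to
$$E=\frac2{u+1/u}+\frac4{E-1},\qquad E=2u+\frac1u.$$
In the first equation, the left side is the larger one at $u=0.5$ and the smaller one at $u=0.55$. So $H$ has a positive level at which $e^{\xi_0-\xi}=2u<1.1$. Lemma 3 and (8) bound the expected error from below by $cn^{-4}(1.21)^{-t}$. Reaching $n^{-6}$ therefore takes at least $10.49\log n-O(1)$ iterations, whereas $t_\infty<8.66\log n$.
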